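# Compressive Sensing Beyond the Information Rate: The Constant Term and the Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noisy linear model with an i.i.d. sensing matrix, the mutual information between an $n$-dimensional input and its measurements is known up to an error $o(n)$. We determine it up to an error $O(n^{-1/2+\epsilon})$: it equals $n$ times the replica formula plus an explicit single-letter constant. This holds for every memoryless input with finite moments, at every signal-to-noise ratio, and at every sampling rate outside a closed set of measure zero. We also find the constant for sparse sources whose pattern has memory. Finally, we prove that the information density is asymptotically Gaussian, with the dispersion of a scalar channel.

## I. Introduction

In compressed sensing, a vector $X\in\mathbb R^n$ is observed through $k=qn$ noisy linear measurements. When the sensing matrix is random and known to the receiver, the mutual information between $X$ and the measurements governs both estimation and coded communication. Huleihel, Merhav and Shamai [1] studied its normalized limit $\mathcal I_1$ for sparse Gaussian inputs, allowing memory in the sparsity pattern, and derived achievable rates from it.

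The replica method predicts a single-letter formula for $\mathcal I_1$ [2]–[4]. The prediction was proved for Gaussian matrices in [5], [6], under conditions on the input, and in greater generality in [7]. Some matrices with dependent entries are treated in [8], [9]. These results give the unnormalized mutual information up to $o(n)$.

Finer results exist for special inputs. For a Gaussian input, the mutual information is a log-determinant, and random matrix theory gives its constant term and second-order coding rates [10], [11]. Liu and Yu [12] recently analyzed the spherical prior below the scale of its fluctuations. The work closest to ours is that of El Alaoui, Krzakala and Jordan [13], who found the constant term in a different problem, the spiked Wigner model. To our knowledge, neither the constant term nor the dispersion was known for the linear model with a sparse or discrete input.

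The goal of this paper is to obtain both, with no assumption of low signal-to-noise ratio (SNR), log-concavity, or uniqueness of the replica fixed point. The constant depends on two features that $\mathcal I_1$ does not detect: the kurtosis of the matrix entries and the memory of the pattern.

Our plan follows [13], [15]: we interpolate to a scalar channel and compute the overlap fluctuations along the way by Talagrand's cavity method [14]. We also use adaptive interpolation and its convexity argument [16], and Lindeberg's replacement method [17]. The main additional difficulty is to show that the posterior concentrates, outside events of superpolynomially small probability, in the unperturbed model. We do this by placing the model between a better and a worse experiment, each containing many weak measurements.

Section II describes the model. Section III states the expansions of the mutual information, and Section IV treats channel coding. Section V concludes, and the appendices contain the main proofs.

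## II. Model and Problem Formulation

We observe
$$Y=HX+W,\qquad H\in\mathbb R^{k\times n},\qquad q=k/n,\tag{1}$$
where $W$ is standard Gaussian and $H,X,W$ are independent. In the notation of [1], $H$ consists of the $k$ rows retained by the sampling matrix. The variables $\sqrt nH_{\mu i}$ are i.i.d. and sub-Gaussian, with first four moments $0,\ 1,\ 0,\ 3+\kappa_H$. Logarithms are natural.

We consider two kinds of sources.

* **Memoryless sources.** The $X_i$ are i.i.d. with a non-degenerate law $P$, all of whose moments are finite. The main example is the Bernoulli–Gaussian law $(1-p)\delta_0+p\,\mathcal N(0,\sigma^2)$.
* **Sparse sources with memory** [1]. Here $X_i=S_iU_i$, where the $U_i$ are i.i.d. $\mathcal N(0,\sigma^2)$. The independent pattern $S\in\{0,1\}^n$ has probability proportional to $\exp\{nf(m_s)\}$, where $m_s=n^{-1}\sum_iS_i$.

Our objects are the information density $\imath=\ln[p(Y|X,H)/p(Y|H)]$ and its mean $I(X;Y|H)$.

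## III. Mutual Information

Let $Y_0=\sqrt\eta X_0+W_0$ be a scalar Gaussian channel with input law $P$, and let $I_0(\eta)=I(X_0;Y_0)$. Write $\hat X_0$ and $v$ for the conditional mean and variance of $X_0$ given $Y_0$. Then $I_0'=\frac12\mathbb Ev$ and $I_0''=-\frac12\mathbb Ev^2$ [18]. The known first-order result is as follows.

**Claim 1** (replica formula; see [5]–[7]). For a memoryless source, $I(X;Y|H)=n\mathcal I_1(q)+o(n)$, where
$$\mathcal I_1(q)=\min_{0<\alpha\le1}\{I_0(q\alpha)+qg(\alpha)\},\qquad g(\alpha)=\tfrac12(\alpha-1-\ln\alpha).\tag{2}$$

Appendix A reproves this under our assumptions. To state the refinement, let $\alpha$ be a minimizer in (2). At $\eta=q\alpha$, define
$$M=\mathbb Ev,\qquad v_2=\mathbb Ev^2,\qquad \kappa_4=\mathbb E(X_0-\hat X_0)^4-3v_2,$$
$$\lambda_1=q\alpha^2v_2,\qquad \lambda_2=q\alpha^2\big(v_2-\tfrac12\kappa_4\big),\qquad \lambda_3=q\alpha^2(\kappa_4+v_2-M^2).\tag{3}$$
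The minimizer is interior, so $\alpha=1/(1+M)$. The second derivative of the objective in (2) is $q(1-\lambda_1)/(2\alpha^2)$. We call $q>0$ *regular* if the global minimizer is unique and $\lambda_1<1$. Other local minima are allowed.

**Lemma 1** (regular rates). The regular rates form an open set whose complement has measure zero. At a regular rate, $\lambda_2<1$.

*Proof.* Openness follows from continuity and the implicit function theorem. The function $\mathcal I_1$ is concave in $q$. Where it is differentiable, its derivative equals $-\frac12\ln\alpha$ for every minimizer $\alpha$. So uniqueness fails for at most countably many $q$. If $\lambda_1=1$, then $q$ is a critical value of $\eta\mapsto\eta(1+2I_0'(\eta))$, and these values form a null set by Sard's theorem.

As a function of $Y_0$, the variance $v$ satisfies $\mathbb Ev''=\eta\kappa_4$. Gaussian integration by parts and $\mathbb E[W_0^2|Y_0]\ge\eta v$ give
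$$\eta\kappa_4=\mathbb E[v(W_0^2-1)]\ge\eta v_2-M.$$
Hence $\lambda_2\le(\lambda_1+1-\alpha)/2<1$. ∎

**Theorem 1** (constant term). Let the source be memoryless, and let $\epsilon>0$. Uniformly for $q=k/n$ in a compact set of regular rates,
$$I(X;Y|H)=n\mathcal I_1(q)+\mathcal C(q)+O(n^{-1/2+\epsilon}),\tag{4}$$
where
$$\mathcal C(q)=\frac12\ln(1-\lambda_2)-\frac14\ln(1-\lambda_1)-\frac{\lambda_3}{4(1-\lambda_1)}-\frac{\kappa_H\lambda_1}{4}.\tag{5}$$
Moreover, $n^{-1}\mathbb E|X-\mathbb E[X|Y,H]|^2=M+O(n^{-1+\epsilon})$. On any bounded set of rates, regular or not, $I(X;Y|H)=n\mathcal I_1(q)+O(n^{7/8})$.

*Proof.* See Appendix A. ∎

For a Gaussian input, $\lambda_2=\lambda_1$ and $\lambda_3=0$. Then (5) reduces to $\frac14\ln(1-\lambda_1)-\frac14\kappa_H\lambda_1$, the familiar random matrix correction. For every input, $\pm1$ entries gain $\lambda_1/2$ nats over Gaussian entries. This is the largest gain in our class, since $\kappa_H\ge-2$.

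*Remark.* We use (2) and not the expression in [1, Theorem 1], because the two cannot agree for all parameters. In the notation of [1], that expression subtracts $\max_m\min_\gamma\{t(m)+h(\gamma,m)\}$, and $h(\gamma,p)\ge L(p)\mathbb E[Q^2\mathbf 1_B]$ for any event $B$ of probability $p$. If $p<q$ and $\sigma^2\to\infty$, then $V(p)\to p^2/(2q^2)$ and $L(p)\to(q-p)/(2q^2)$. Taking $B$ to be the second mixture component of $Q$ cancels the term $\sigma^2pq/2$ to leading order. The upper $p$-tail of $Q^2$ gives more by a multiple of $\sigma^2$, so the expression eventually becomes negative.

We turn to sources with memory. Assume that $f$ is continuous and that $\mathcal H_2+f$ has a unique maximizer $p\in(0,1)$, where $\mathcal H_2$ is the binary entropy. Assume also that $f$ is $C^2$ near $p$, with $f''(p)<1/\tau_0$, where $\tau_0=p(1-p)$. All scalar quantities now refer to the Bernoulli–Gaussian law of weight $p$. With $S_0=\mathbf 1\{X_0\ne0\}$, define
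$$\theta=\frac1{1/\tau_0-f''(p)}-\tau_0,$$
$$J=\frac1{\tau_0^2}\left[\operatorname{Var}\big(\mathbb E[S_0|Y_0]\big)+\frac{q\alpha^2\big(\mathbb E[S_0((X_0-\hat X_0)^2-v)]\big)^2}{2(1-\lambda_2)}\right].\tag{6}$$

**Theorem 2** (patterns with memory). If $q=k/n$ converges to a regular rate, then
$$I(X;Y|H)=n\mathcal I_1(q)+n(\mathbb Em_s-p)\,\partial_p\mathcal I_1(q)+\mathcal C(q)+\frac\theta2\,\partial_p^2\mathcal I_1(q)+\frac12\ln(1+J\theta)+o(1).\tag{7}$$

*Proof.* See Appendix B. ∎

The two terms containing $\theta$ are the gain over a memoryless pattern with the same mean sparsity. Their derivative at $\theta=0$ is $(J+\partial_p^2\mathcal I_1)/2$. Whenever this number is nonzero, some patterns with memory are strictly better at constant order. Compare [1, Theorem 4], which concerns the rate only.

## IV. Channel Coding

Suppose that the transmitter controls $X$ and that only the receiver knows $H$. Achievable code sizes then depend on the distribution of $\imath$. Let
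$$\mathcal V=\operatorname{Var}\left(\ln\frac{p(Y_0|X_0)}{p(Y_0)}\right)>0$$
be the information variance of the scalar channel at $\eta=q\alpha$.

**Theorem 3** (dispersion). Under the assumptions of (4), let $\Theta$ be smooth, with it and each of its derivatives bounded. Then
$$\mathbb E\,\Theta\Big(\frac{\imath-n\mathcal I_1(q)}{\sqrt n}\Big)=\mathbb E\,\Theta\big(\sqrt{\mathcal V}\,W_0\big)+O(n^{-1/2+\epsilon}).$$

*Proof.* See Appendix C. ∎

By Shannon's bound [19, Theorem 2], a random code with $K$ words drawn from $P^{\otimes n}$ has average error probability at most $\Pr\{\imath\le\ln K+\ln n\}+1/n$. Hence, in a single use of (1), this ensemble attains error probability $P_e\in(0,1)$ with
$$\ln K=n\mathcal I_1(q)-\sqrt{n\mathcal V}\,\mathsf Q^{-1}(P_e)+o(\sqrt n),$$
where $\mathsf Q$ is the Gaussian tail function. This adds a second-order term to [1, Theorem 3].

## V. Conclusions

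The scalar channel that determines the information rate also determines the constant term and the dispersion, on either side of a phase transition. At the non-regular rates themselves, we have proved only the error bound $O(n^{7/8})$. The exact correction there, and the effect of a nonzero third moment of the matrix entries, remain open.

## Appendix A: Proof of Theorem 1

The proof has five steps. We develop differentiation rules, prove the bound $O(n^{7/8})$, and deduce weak concentration of the posterior. We then sharpen the concentration by cavity equations. Finally, we trade the measurements for scalar channels one at a time.

### Step 1. Auxiliary systems

A *system* has a memoryless input, $r=O(n)$ rows, and $n$ side channels:
$$Y_\mu=\sum_iH_{\mu i}X_i+\sqrt{\beta_\mu}\,\zeta_\mu+W_\mu,\qquad Y_i'=\sqrt{h_i}\,X_i+W_i'.$$
Here $\zeta,W,W'$ are independent standard Gaussian vectors, and $\beta_\mu,h_i\ge0$ are bounded. The $\sqrt nH_{\mu i}$ are independent and uniformly sub-Gaussian, with zero first and third moments and variance at most one. They need not have the same law. Put $t=r/n$.

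The hidden variable is $(X,\zeta)$. Let $L$ be its likelihood and $\bar L$ the prior average of $L$. Set $\imath=\ln(L(X,\zeta)/\bar L)$ and $I=\mathbb E\imath$.

Let $(x^1,\zeta^1)=(X,\zeta)$, and let $(x^a,\zeta^a)$, $a\ge2$, be conditionally independent posterior samples. These *replicas* are exchangeable given the data. Their residuals are
$$z^a_\mu=Y_\mu-(Hx^a)_\mu-\sqrt{\beta_\mu}\,\zeta_\mu^a,$$
and each $(H,x^a,z^a)$ has the law of $(H,X,W)$. We write $\langle\cdot\rangle$ for the posterior average and $\nu$ for the total expectation. Put
$$\Delta_i^{ab}=\tfrac12(x_i^a-x_i^b)^2,\qquad D^{ab}=\frac1n\sum_i\Delta_i^{ab}.$$
A variable is *tame* if each of its moments is bounded in $n$. Every fixed polynomial in the $x_i^a$ and $z_\mu^a$ is tame.

**Lemma 2** (concentration). Deleting a row, or a column together with its side channel, changes $\imath$ by a tame amount. For every $\ell$, $\|\imath-I\|_\ell\le C_\ell\sqrt n$.

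*Proof.* Let $\imath^-$ and $\langle\cdot\rangle^-$ refer to the reduced system. In both cases $\imath-\imath^-$ is a conditional information density, so $\mathbb Ee^{-(\imath-\imath^-)}\le1$. This controls its negative part.

For row $\mu$, Jensen's inequality gives $\imath-\imath^-\le\frac12\langle z_\mu^2\rangle^-$. For column $i$ it gives
$$\imath-\imath^-\le\Big\langle u\,\big(H_{\cdot i}\cdot z^-+\sqrt{h_i}\,W_i'\big)+\tfrac12u^2\big(|H_{\cdot i}|^2+h_i\big)\Big\rangle^-.$$
Here $u=X_i-x_i$ with $x_i\sim P$, and $z^-$ is the residual in the reduced system. Both bounds are tame, because the deleted line is independent of the reduced system.

The variable $\imath$ is a function of the independent blocks $(H_{\mu\cdot},\zeta_\mu,W_\mu)$ and $(X_i,W_i')$. Each $\imath^-$ omits one block, so the Doob martingale differences are tame. Burkholder's inequality completes the proof. ∎

Let $F$ be a function of $x^1,\dots,x^N$, $z^1,\dots,z^N$ and $\imath$. Assume that it is smooth in $(z,\imath)$ and that it and its derivatives grow at most polynomially. Define the operators
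$$\Gamma^1=1+\partial_\imath,\qquad\Gamma^a=1\ \ (a\ge2),\qquad A_\mu^a=\frac{\partial}{\partial z_\mu^a}-z_\mu^a\Gamma^a,\qquad\Lambda=N-1+\partial_\imath,$$
$$\mathcal D[y^{ab}]=\sum_{a<b\le N}y^{ab}-\Lambda\sum_{a\le N}y^{a,N+1}+\tfrac12\Lambda(\Lambda+1)\,y^{N+1,N+2}.$$
On functions that do not involve $\imath$, we have $\mathcal D[1]=0$.

**Lemma 3** (differentiation rules). Conditionally on $H$,
$$\frac12\frac{\partial^2\nu(F)}{\partial H_{\mu i}^2}=-\nu\big(\mathcal D[\Delta_i^{ab}A_\mu^aA_\mu^b]F\big),\qquad
\frac{\partial\nu(F)}{\partial\beta_\mu}=-\nu\big(\mathcal D[A_\mu^aA_\mu^b]F\big),\tag{A.1}$$
$$\frac{\partial\nu(F)}{\partial h_i}=-\nu\big(\mathcal D[\Delta_i^{ab}\Gamma^a\Gamma^b]F\big).\tag{A.2}$$

*Proof.* The quantity $\nu(F)$ is the integral of $F\,\bar L^{1-N}\prod_{a\le N}L(x^a,\zeta^a)$ over the outputs and $N$ copies of the prior. Shift $z_\mu$ by $s\psi(x,\zeta)$ throughout this integral, and drop the index $\mu$. The derivative in $s$ is $\nu(\nabla_\psi F)$, where
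$$\nabla_\psi F=\sum_{a\le N}\psi^aA^aF-\Lambda\psi^{N+1}A^{N+1}F.\tag{A.3}$$
Finiteness of all moments justifies the differentiation. A constant shift only translates $Y_\mu$, so $\nu(\nabla_1F)=0$.

Apply (A.3) twice, the second time with $N+1$ replicas, and relabel the new replicas. This shows that $\nu(\nabla_\psi\nabla_{\tilde\psi}F)$ equals
$$\nu\Big(\Big\{\sum_{a\le N}\psi^a\tilde\psi^a(A^a)^2-\Lambda\psi^{N+1}\tilde\psi^{N+1}(A^{N+1})^2+\mathcal D\big[(\psi^a\tilde\psi^b+\psi^b\tilde\psi^a)A^aA^b\big]\Big\}F\Big).$$
Take $(\psi,\tilde\psi)=(x_i,x_i)$ and subtract the vanishing expression for $(1,x_i^2)$. This gives the first rule.

For the second rule, take $\psi=-\zeta_\mu/(2\sqrt{\beta_\mu})$ in (A.3) and integrate by parts in each $\zeta_\mu^a$. The result is $\frac12\nu(\{\sum_{a\le N}(A^a)^2-\Lambda(A^{N+1})^2\}F)$. Now use $\nu(\nabla_1\nabla_1F)=0$.

Finally, raising $h_i$ by $\delta$ is equivalent to adding a row whose only nonzero entry is $\sqrt\delta$, in column $i$. At $\delta=0$, all residuals of that row equal one independent standard Gaussian variable. So the first rule gives (A.2). ∎

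A useful special case is $F=G(x^1)\Theta(\imath)$, for which
$$-\mathcal D[y^{ab}A^aA^b]F=G\,(\Theta'+\Theta'')\big(y^{12}z^1z^2-\tfrac12y^{23}z^2z^3\big).\tag{A.4}$$
The same identity holds with $\Gamma$ in place of $A$ and the factors $z$ omitted.

Consider an entry $\xi/\sqrt n$, and let $\varphi(y)$ be $\nu(F)$ given that this entry equals $y$. Since $\mathbb E\xi=\mathbb E\xi^3=0$, Taylor's formula gives
$$\frac d{ds}\mathbb E\varphi\Big(\frac{\sqrt s\,\xi}{\sqrt n}\Big)=\frac{\mathbb E\xi^2}{2n}\,\mathbb E\varphi''\Big(\frac{\sqrt s\,\xi}{\sqrt n}\Big)+O(n^{-2})\sup_{0\le s'\le1}\mathbb E\Big[(1+\xi^4)\Big|\varphi''''\Big(\frac{s'\xi}{\sqrt n}\Big)\Big|\Big].$$
For Gaussian $\xi$ there is no remainder. Define
$$d^{ab}=D^{ab}-M,\qquad e^{ab}=\frac1n\sum_\mu(z_\mu^az_\mu^b-\alpha).$$
Summing the Taylor formula along a line whose entries have variance $1/n$ gives two interpolations, indexed by $s\in[0,1]$.

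*Row path.* Multiply row $\mu$ by $\sqrt s$ and set $\beta_\mu=(1-s)M$. Then
$$\frac d{ds}\nu_s(F)=-\nu_s\big(\mathcal D[d^{ab}A_\mu^aA_\mu^b]F\big)+\text{remainder}.\tag{A.5}$$
At $s=0$, the $z_\mu^a$ are independent of the rest of the system. They are jointly Gaussian, with variance $1$ and covariance $\alpha$. The row then adds to $\imath$ an independent term of mean $\frac12\ln(1+M)$ and variance $\alpha M$.

*Column path.* Multiply column $i$ by $\sqrt s$ and raise $h_i$ by $(1-s)t\alpha$. Let $F$ be a function $G$ of the $x^a$, times a polynomial in the $e^{ab}$ and the residuals of one row. Then
$$\frac d{ds}\nu_s(F)=-\nu_s\big(\mathcal D[\Delta_i^{ab}e^{ab}]F\big)+\text{remainder}.\tag{A.6}$$
At $s=0$, coordinate $i$ is independent of the rest and is observed at SNR $h_i+t\alpha$.

*Remainders.* In (A.6), the remainder is at most $n^{-1}\sup\nu(|G|\cdot\text{tame})$. The supremum is over systems on the path with at most one entry of the line shrunk further. This bound includes the terms in which $A_\mu^a$ differentiates $F$, because $\partial e^{ab}/\partial z_\mu^a=z_\mu^b/n$.

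The same bound holds in (A.5) when $F$ is a polynomial in the $z_\mu^a$ times a factor $G$ that involves neither $z_\mu$ nor $\imath$. If $G$ involves $\imath$, its $\imath$-derivatives enter the bound as well. For $F=\Theta(\imath)$, only derivatives of $\Theta$ enter, by (A.4). A bounded number of entries with smaller variance contributes an error of the same form.

### Step 2. A polynomial rate

**Lemma 4** (from information to distance). Suppose that a block of observations has the form $sBX+\tilde W$. Let $I(s)$ be the mutual information of the whole system, and let $u=x^2-x^1$. For $0<\delta\le s$ and every real $c$,
$$\Big\|\frac s2|Bu|^2-c\Big\|_\ell\le\max_\pm\Big|\frac{I(s\pm\delta)-I(s)}{\pm\delta}-c\Big|+C_\ell\Big(\frac{\sqrt n}\delta+\delta\,\big\||BX|^2\big\|_\ell\Big).$$

*Proof.* Let $Z=(\tilde W-sBu)\cdot Bu$. With $X$ and the noises held fixed,
$$\big\langle\exp\{\pm\delta Z-\tfrac12\delta^2|Bu|^2+\imath(s\pm\delta)-\imath(s)\}\big\rangle=1.$$
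The positive parts of the two exponents are therefore tame. This bounds $Z$ from both sides. By Lemma 2, $\|Z+c\|_\ell$ obeys the asserted bound.

Exchanging replicas 1 and 2 turns $Z$ into $Z'=-\tilde W\cdot Bu$, which thus has the same law. Since $Z+Z'=-s|Bu|^2$, the lemma follows. ∎

**Lemma 5** (rate). Suppose that all $\beta_\mu=0$, all $h_i=h$, and the entries of row $\mu$ have variance $\gamma_\mu/n$. Then
$$I=\min_{\alpha_1,\dots,\alpha_r\in(0,1]}\Big\{nI_0\Big(h+\frac1n\sum_\mu\gamma_\mu\alpha_\mu\Big)+\sum_\mu g(\alpha_\mu)\Big\}+O(n^{7/8}).$$

*Proof.* Let $I^{(\mu)}(h)$ and $M^{(\mu)}(h)=\nu(D^{12})$ refer to the system with the first $\mu$ rows. Then $\partial_hI^{(\mu)}=nM^{(\mu)}/2$, and $M^{(\mu)}$ is bounded and decreasing in $h$.

Apply Lemma 4 to the side channels with $\delta=n^{-1/4}$. It bounds $\|D^{12}-M^{(\mu-1)}(h)\|_2$ by a constant times
$$\varepsilon_\mu(h)=\frac{\delta}{\sqrt h}+M^{(\mu-1)}\big((\sqrt h-\delta)_+^2\big)-M^{(\mu-1)}\big((\sqrt h+\delta)^2\big).$$
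For $\sqrt h<\delta$ this bound is trivial. It holds whatever the strength of row $\mu$ and its hidden noise, since that row changes $I$ by $O(1)$. By monotonicity, $\int\varepsilon_\mu\,dh=O(n^{-1/4})$ on bounded intervals.

Run the row path with $\gamma_\mu M^{(\mu-1)}(h)$ in place of $M$. By (A.4),
$$I^{(\mu)}(h)-I^{(\mu-1)}(h)=\tfrac12\ln\big(1+\gamma_\mu M^{(\mu-1)}(h)\big)+O(\varepsilon_\mu(h)).$$
Note also that $\frac12\ln(1+x)=\min_{\alpha'}\{\alpha'x/2+g(\alpha')\}$, with the minimum at $\alpha'=1/(1+x)$.

Start from $h^{(r)}=h+y$, with $y$ uniform on $[0,n^{-1/8}]$, and set $h^{(\mu-1)}=h^{(\mu)}+\gamma_\mu\alpha_\mu/n$. For the lower bound, choose $\alpha_\mu=1/(1+\gamma_\mu M^{(\mu-1)}(h^{(\mu)}))$. Concavity in $h$ gives
$$I^{(\mu)}(h^{(\mu)})\ge I^{(\mu-1)}(h^{(\mu-1)})+g(\alpha_\mu)-C\varepsilon_\mu(h^{(\mu)}).$$
For the upper bound, fix the $\alpha_\mu$ arbitrarily. The reverse inequality then holds with $+C\varepsilon_\mu$, because $M^{(\mu-1)}(h)-M^{(\mu-1)}(h+1/n)\le\varepsilon_\mu(h)$.

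In both cases $dh^{(\mu)}/dy\ge1$, so the average of $\varepsilon_\mu(h^{(\mu)})$ over $y$ is $O(n^{-1/8})$. Sum over $\mu$ and use $I^{(0)}=nI_0$. Removing the shift $y$ costs $O(n^{7/8})$. ∎

Since $g$ is convex, this proves the last assertion of Theorem 1.

### Step 3. Weak concentration

From now on $q$ is regular. Let $\mathcal S_j$ be the class of systems with $r\le k$ that have at most $j$ *exceptional* rows and $j$ exceptional columns. Outside these lines we require that the entries have variance $1/n$, that $\beta_\mu=0$, and that $h_i=h$, where
$$|h+t\alpha-\eta|\le j/n.$$
The model (1) lies in $\mathcal S_0$. A path along a non-exceptional line leads from $\mathcal S_j$ into $\mathcal S_{j+1}$, and so do the systems in its remainder.

We write $U\prec\delta_n$, or $U=O_\prec(\delta_n)$, if $\sup_{\mathcal S_j}\|U\|_\ell=O(n^\epsilon\delta_n)$ for all $j$, $\ell$ and $\epsilon>0$.

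**Lemma 6.** $d^{12}\prec n^{-1/256}$.

*Proof.* (i) *Stability of the minimum.* Let $\Phi(t,h)=\min_{\alpha'}\{I_0(h+t\alpha')+tg(\alpha')\}$ and $w=h+t\alpha-\eta$. We claim that, for $0\le t\le q$,
$$\Phi(t,h)=I_0(\eta)+tg(\alpha)+\tfrac12Mw+O(w^2).\tag{A.7}$$
Put $\psi(x)=I_0(\eta+x)-I_0(\eta)-Mx/2$ and $\tilde g(y)=g(\alpha+y)-g(\alpha)+My/2$. The error in (A.7) equals $\min_y\{\psi(w+ty)+t\tilde g(y)\}$, which is at most $\psi(w)\le0$. Concavity of $\psi$ and regularity of $q$ give
$$\psi(ty)+t\tilde g(y)\ge\frac tq\big[\psi(qy)+q\tilde g(y)\big]\ge c\,ty^2,$$
with $c>0$ locally uniform in $q$. Also $|\psi(w+ty)-\psi(ty)|\le C(t|yw|+w^2)$, since $\psi''$ is bounded. This proves (A.7).

By Lemma 2, exceptional lines change $I$ by $O(1)$, so we may ignore them when applying Lemma 5. Set $s=n^{-1/64}$ and $n_0=\lceil n^{15/16}\rceil$. Then $s^4n_0$, $n_0^2/n$ and $n^{7/8}$ have the same order.

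Suppose first that there are fewer than $n_0$ non-exceptional rows. Then $h\ge\eta/2$ for large $n$. Apply Lemma 4 to the non-exceptional side channels with $\delta=n^{-1/16}$. Together with Lemma 5 and (A.7), it gives $d^{12}\prec n^{-1/16}$.

(ii) *Weak rows.* In the remaining case, form two new systems. The *worse* one degrades $n_0$ non-exceptional rows to amplitude $s$, by adding noise and rescaling. The *better* one keeps all rows and adds $n_0$ new rows of amplitude $s$. In either system, write the weak block as $sBX+\tilde W$.

For amplitudes $s'\le2s$, Lemma 5 and (A.7) give
$$I(s')=I(0)+\tfrac12Ms'^2n_0+O(s^4n_0).$$
Indeed, $w=O(n_0/n)$. Also, setting $\alpha_\mu=1$ on the weak rows costs $O(s^4n_0)$, because $g(\alpha')\ge(1-\alpha')^2/4$. Lemma 4 with $\delta=s^2$ now gives
$$\frac{|Bu|^2}{2n_0}=M+O_\prec(s).$$

Let $\nu^-$ be the law under which replica 2 is sampled without using the weak block. Under $\nu^-$, the matrix $B$ is independent of $u$. Let $\mathcal E$ be the event that $|Bu|^2/n_0$ differs from its $\nu^-$-conditional mean given $u$ by more than $\sqrt s\,|u|^2/n$. Bernstein's inequality gives $\nu^-(\mathcal E)\le2e^{-csn_0}$.

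Let $R=d\nu/d\nu^-$. By exchangeability, $\ln R$ has the law of $\imath(s)-\imath(0)$ under $\nu$. Hence $\ln R\prec s^2n_0$ by Lemma 2, and
$$\nu(\mathcal E)\le\nu\{\ln R>csn_0/2\}+2e^{-csn_0/2}$$
is smaller than every power of $n$. The conditional mean above is $2D^{12}+O_\prec(1/n)$. So $d^{12}\prec\sqrt s$ in both new systems.

(iii) *Comparison.* Let $\mathcal F_1\subset\mathcal F\subset\mathcal F_2$ be the data of the worse, original and better systems. We include the added noise in $\mathcal F$, which does not change the posterior. Let $\hat x_i=\mathbb E[X|\mathcal F_i]$. For replicas sampled given $\mathcal F_i$,
$$\frac1n|X-\hat x_i|^2=2\mathbb E[D^{12}|\mathcal F_i,X]-\mathbb E[D^{12}|\mathcal F_i]=M+O_\prec(\sqrt s).$$
Consequently,
$$|\hat x_2-\hat x_1|^2=\mathbb E\big[|X-\hat x_1|^2-|X-\hat x_2|^2\,\big|\,\mathcal F_2\big]\prec n\sqrt s.$$

Put $\Xi=X-\hat x_2$. If $\Xi^1,\Xi^2$ are conditionally independent copies given $\mathcal F_2$, polarization gives $\Xi^1\cdot\Xi^2\prec n\sqrt s$. The same bound holds for copies given $\mathcal F$. Indeed, for even $\ell$ such copies satisfy
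$$\mathbb E(\Xi^1\cdot\Xi^2)^\ell=\mathbb E\big|\mathbb E[\Xi^{\otimes\ell}|\mathcal F]\big|^2\le\mathbb E\big|\mathbb E[\Xi^{\otimes\ell}|\mathcal F_2]\big|^2.$$
Now take two copies of $(X,\hat x_2)$ given $\mathcal F$. Since $\hat x_1$ is $\mathcal F$-measurable, $x^1-x^2$ differs from $\Xi^1-\Xi^2$ by a vector of norm $O_\prec(\sqrt n\,s^{1/4})$. Thus $d^{12}\prec s^{1/4}$ in the original system. ∎

### Step 4. Cavity equations

Let $\pi,\pi'$ denote pairs of distinct replica indices. A *kernel* $u(\pi,\pi')$ is a function of $|\pi\cap\pi'|$, and we write it as $(u_2,u_1,u_0)$. An *array* $y(\pi)$ is a function invariant under permutations of the indices above some $N$. Define
$$(u\star y)(\pi)=\mathcal D[u(\pi,ab)\,y(ab)],$$
where $\Lambda=N-1$ and $N$ is large enough to cover $\pi$.

For large $R$, the sum $\sum_{\pi'\subset\{1,\dots,R\}}u(\pi,\pi')y(\pi')$ is a polynomial in $R$, and $(u\star y)(\pi)$ is its value at $R=1$. Hence $\star$ does not depend on $N$, and it inherits associativity from matrix multiplication. For two kernels, counting pairs gives
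$$\begin{aligned}
(u\star y)_2&=u_2y_2-2u_1y_1+u_0y_0,\\
(u\star y)_1&=u_1y_2+(u_2-u_1-2u_0)y_1+(3u_0-2u_1)y_0,\\
(u\star y)_0&=u_0y_2+(4u_1-6u_0)y_1+(u_2-6u_1+6u_0)y_0.
\end{aligned}$$
The unit is $(1,0,0)$. In the coordinates $\hat u=(u_2-2u_1+u_0,\ u_2-3u_1+2u_0,\ 4u_1-3u_0)$, we have
$$\widehat{u\star y}=(\hat u_1\hat y_1,\ \hat u_2\hat y_2,\ \hat u_1\hat y_3+\hat u_3\hat y_1),\qquad u_2=-\hat u_1+2\hat u_2+\hat u_3.\tag{A.8}$$

Two kernels arise. The first comes from the Gaussian residuals at the end $s=0$ of a row path. Set $\rho(12,ab)=\mathbb E[A^aA^b(z^1z^2-\alpha)]$. Wick's formula gives
$$\rho=\alpha^2(1,1,2),\qquad\hat\rho=\alpha^2(1,2,-2).$$
For the second, let $\mathbb E_0$ denote expectation over replicas of the scalar channel at SNR $\eta$. Set $\chi(\pi,\pi')=\mathbb E_0[\Delta^\pi\Delta^{\pi'}]-M^2$. Then
$$\chi=\big(\tfrac12\kappa_4+3v_2-M^2,\ \tfrac14\kappa_4+\tfrac32v_2-M^2,\ v_2-M^2\big),$$
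$$\hat\chi=\big(v_2,\ \tfrac12v_2-\tfrac14\kappa_4,\ \kappa_4+3v_2-M^2\big).$$
Thus $\omega=\chi\star\rho$ satisfies $q\hat\omega=(\lambda_1,\lambda_2,\lambda_3)$. By Lemma 1 and (A.8), $1-t\omega$ has a bounded $\star$-inverse for $0\le t\le q$.

Let $G$ be a function of finitely many $x^a$. Write $\mathrm{Err}(G)$ for a term bounded by
$$\sup_{\mathcal S_{j+1}}\nu\big(|G|\,(d^2+e^2+n^{-1})\cdot\text{tame}\big),$$
where $d^2$ and $e^2$ stand for maxima over finitely many pairs. We claim that
$$\nu(Ge^\pi)=-t\,\big(\rho\star\nu(Gd^{\,\cdot})\big)(\pi)+\mathrm{Err}(G).\tag{A.9}$$
To see this, run the row path on $F=G\,(z_\mu^az_\mu^b-\alpha)$, where $\pi=\{a,b\}$. We have $\nu_0(F)=0$. A second use of (A.5) replaces the main term of $d\nu_s(F)/ds$ by its value at $s=0$, which factorizes into $-(\rho\star\nu_0(Gd^{\,\cdot}))(\pi)$. A third use replaces $\nu_0(Gd^{\,\cdot})$ by $\nu(Gd^{\,\cdot})$. Each replacement costs $\mathrm{Err}(G)$. Sum over $\mu$ and divide by $n$. The exceptional rows contribute only to the error.

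Next, let $\phi$ be a polynomially bounded function of finitely many scalar replicas with $\mathbb E_0\phi=0$, and put $\phi_i=\phi(x_i^1,x_i^2,\dots)$. Suppose that $G$ does not involve the non-exceptional coordinate $i$. The same argument along the column path gives
$$\nu(G\phi_i)=-\mathcal D\big[\mathbb E_0(\phi\Delta^{ab})\,\nu(Ge^{ab})\big]+\mathrm{Err}(G).\tag{A.10}$$
Here the SNR at $s=0$ is $\eta+O(1/n)$, which changes scalar expectations by $O(1/n)$, by (A.2).

**Lemma 7** (sharp concentration). $d^{12}\prec n^{-1/2}$ and $e^{12}\prec n^{-1/2}$.

*Proof.* Fix an even $\ell\ge2$. Let $\vartheta_d$ be the supremum of those $\vartheta\in[0,\frac12]$ for which $\sup_{\mathcal S_j}\|d^{12}\|_\ell=O(n^{-\vartheta})$ for every $j$. Define $\vartheta_e$ in the same way. By truncation, a tame factor inside an expectation costs a factor $n^\epsilon$ and a superpolynomially small additive error.

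Write $\nu((e^{12})^\ell)=n^{-1}\sum_\mu\nu((z_\mu^1z_\mu^2-\alpha)(e^{12})^{\ell-1})$. In term $\mu$, remove row $\mu$ from $e^{12}$ and run the row path. The value at $s=0$ is zero, so (A.5) and Hölder's inequality give
$$\nu((e^{12})^\ell)\prec n^{-1-(\ell-2)\vartheta_e}+n^{-\vartheta_d-(\ell-1)\vartheta_e}.$$
If $\vartheta_e<\vartheta_d$, this contradicts the definition of $\vartheta_e$. Hence $\vartheta_e\ge\vartheta_d$.

Now take $G=(d^{12})^{\ell-1}$ and $y(\pi)=\nu(Gd^\pi)=n^{-1}\sum_i\nu(G(\Delta_i^\pi-M))$. In term $i$, remove coordinate $i$ from $G$, apply (A.10), restore the coordinate, and apply (A.9). In the error terms containing $d^2+e^2$, bound one factor $d^{12}$ by Lemma 6. We obtain
$$y-t\,\omega\star y\prec n^{-1-(\ell-2)\vartheta_d}+n^{-1/256-\ell\vartheta_d}.$$
After inverting $1-t\omega$, the same bound holds for $y(12)=\nu((d^{12})^\ell)$. This is a contradiction unless $\vartheta_d=\frac12$. ∎

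Put $T_\phi=n^{-1/2}\sum_i\phi_i$. We allow $\phi=\Delta^\pi-M$, for which we write $T_\pi=\sqrt n\,d^\pi$. We also allow any bounded centered function of one replica. In both cases $T_\phi\prec1$.

Let $G$ be a polynomial in finitely many of these sums, and let $y(\pi)=\nu(GT_\pi)$. Then
$$\nu(GT_\phi)=\sum_{\phi'}\mathbb E_0(\phi\phi')\,\nu\Big(\frac{\partial G}{\partial T_{\phi'}}\Big)+t\,\mathcal D\big[\mathbb E_0(\phi\Delta^{ab})\,(\rho\star y)(ab)\big]+O_\prec(n^{-1/2}).\tag{A.11}$$
To prove this, let $G_i$ be $G$ with coordinate $i$ removed, so that
$$G-G_i=n^{-1/2}\sum_{\phi'}\phi_i'\,\frac{\partial G}{\partial T_{\phi'}}+O_\prec(1/n).$$
This difference gives the first term of (A.11), by (A.10) applied to $\phi\phi'-\mathbb E_0(\phi\phi')$. The terms $\nu(G_i\phi_i)$ give the second, by (A.10) and (A.9).

Taking $G=1$ and inverting $1-t\omega$ gives $\nu(d^{12})\prec1/n$. This is the assertion of Theorem 1 on the mean square error. Taking $G=T_{12}$ shows that the kernel $u(\pi,\pi')=n\,\nu(d^\pi d^{\pi'})$ satisfies
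$$u=(1-t\omega)^{-1}\star\chi+O_\prec(n^{-1/2}).\tag{A.12}$$

### Step 5. The constant

First let $H$ be Gaussian. Write $I(r,h)$ for the mutual information with $r$ rows and side SNR $h$, and set $\eta_r=\eta-r\alpha/n$. Then $I(0,\eta_0)=nI_0(\eta)$, and $I(k,\eta_k)$ is the quantity we want. Let $\nu$ refer to the system $(r,\eta_{r+1})$. We enlarge this system in two ways.

*Adding a row.* By (A.4), the derivative of the information along the row path is $\frac12\nu_s(d^{12}z^1z^2)$. Expand it about $s=0$ using (A.5), which is exact here. Each further derivative brings one more factor $d$. Since $\mathbb E[A^aA^b(z^1z^2)]=\rho(12,ab)+\alpha^2$, the gain is
$$\tfrac12\ln(1+M)+\tfrac\alpha2\nu(d^{12})-\frac{(\rho\star u)_2+\alpha^2\hat u_1}{4n}+O_\prec(n^{-3/2}).$$

*Raising $h$ by $\alpha/n$.* By (A.2) and $\mathcal D[1]=0$, the gain is
$$\tfrac12\alpha M+\tfrac\alpha2\nu(d^{12})-\frac{\alpha^2\hat u_1}{4n}+O_\prec(n^{-3/2}).$$

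Subtract the two gains and use $\frac12\ln(1+M)-\frac12\alpha M=g(\alpha)$:
$$I(r+1,\eta_{r+1})-I(r,\eta_r)=g(\alpha)-\frac{(\rho\star u)_2}{4n}+O_\prec(n^{-3/2}).\tag{A.13}$$
Sum over $r<k$. By (A.8) and (A.12), the difference $I(k,0)-n\mathcal I_1(q)$ equals, up to $O_\prec(n^{-1/2})$,
$$-\frac14\int_0^q\left[-\frac{\hat\omega_1}{1-t\hat\omega_1}+\frac{2\hat\omega_2}{1-t\hat\omega_2}+\frac{\hat\omega_3}{(1-t\hat\omega_1)^2}\right]dt.$$
This is (5) with $\kappa_H=0$.

Now replace the Gaussian entries one at a time by entries with the given law. All intermediate systems lie in $\mathcal S_0$. By (A.3) and (A.4), the derivatives of $I$ of order at least two in $H_{\mu i}$ are expectations of fixed polynomials in the $x_i^a$ and $z_\mu^a$. The first three moments of the two laws agree, so each replacement changes $I$ by
$$\frac{\kappa_H}{24n^2}\,\nu(\Pi)+O(n^{-5/2}).$$
Here $\Pi$ is the polynomial for the fourth derivative, and $\nu$ is taken at $H_{\mu i}=0$.

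Run the row path on row $\mu$, and then the column path on column $i$. By Lemma 7, this changes $\nu(\Pi)$ by $O_\prec(n^{-1/2})$. The final value is the corresponding fourth derivative, at $y=0$, for the two observations
$$yX_0+\sqrt M\zeta+W,\qquad\sqrt\eta X_0+W'.$$
Their information about $(X_0,\zeta)$ is $I_0(\eta+\alpha y^2)+\frac12\ln(1+M)$. Its fourth derivative at zero is $12\alpha^2I_0''(\eta)=-6\alpha^2v_2$. The $kn$ replacements therefore add $-\kappa_H\lambda_1/4+O_\prec(n^{-1/2})$. This proves Theorem 1. ∎

The estimates depend on $P$ only through its moments and the regularity constants. For Bernoulli–Gaussian laws they are thus locally uniform in $p$.

## Appendix B: Proof of Theorem 2

Here $\nu$, $\langle\cdot\rangle$ and $\imath$ refer to the memoryless source of weight $p$. Let $T^a=\sqrt n\,(m_s^a-p)$ be the normalized support size of replica $a$. Let $G_n$ be the density of the source with memory relative to the memoryless one. The mutual information of the former is
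$$\nu\big(G_n(x^1)\,\imath\big)-\mathbb E\big[\langle G_n\rangle\ln\langle G_n\rangle\big].\tag{B.1}$$

**The density.** We have $G_n\propto e^{n\tilde f(m_s)}$, where $\tilde f(m)=f(m)-f(p)-f'(p)(m-p)$. The assumptions give $\tilde f(m)\le(1-c)D(m\|p)$ for some $c\in(0,1)$, where $D$ is the binary divergence. Chernoff's bound gives $\Pr\{nD(m_s\|p)>x\}\le2e^{-x}$. Together with the central limit theorem, these facts show:

* $G_n$ is bounded in $L^{1+c'}$ for some $c'>0$;
* $G_n-G_\infty(T^1)\to0$ in probability, where $G_\infty$ is the density of $\mathcal N(b,\tau_0+\theta)$ relative to $\mathcal N(0,\tau_0)$, with $b=0$.

The memoryless source of weight $p+n^{-1/2}$ has the same two properties, with $b=1$ and $\theta=0$. We evaluate (B.1) for both sources at once.

**Gaussian limits.** Solve (A.11) for $y$ by inverting $1-t\omega$, and substitute back. For every polynomial $G$ this gives
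$$\nu(GT_\phi)=\sum_{\phi'}K_t(\phi,\phi')\,\nu(\partial G/\partial T_{\phi'})+o(1),$$
where $K_t$ is continuous in $t$ and does not depend on $G$. This is Wick's recursion. Hence the $T_\pi$ and $T^a$ are asymptotically jointly Gaussian and centered, with convergence of all moments, uniformly in $t$.

The variance of $T^a$ is $\tau_0$. We now compute $\nu(T^1T^2)$ at $t=q$, omitting $o(1)$ terms. Let $y(\pi)=\nu(T^1T_\pi)$ and $\psi(\pi)=\mathbb E_0[(S^1-p)\Delta^\pi]$. Each array takes one value when $1\in\pi$ and another when $1\notin\pi$. Denote the first value minus the second by $[y]$ and $[\psi]$. Directly,
$$[\psi]=\tfrac12\mathbb E\big[S_0((X_0-\hat X_0)^2-v)\big].$$
Adding to such an array its image under $1\leftrightarrow2$ gives a kernel whose second transformed coordinate is $-[y]$. So $[u\star y]=\hat u_2[y]$, by (A.8). Now (A.11) with $G=T^1$ gives $[y]=[\psi]/(1-\lambda_2)$, and then
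$$\nu(T^1T^2)=\operatorname{Var}\big(\mathbb E[S_0|Y_0]\big)+q\,[\psi]\,[\rho\star y]=J\tau_0^2.$$

**The second term of (B.1).** In the limit, $T^a=T^0+\tilde T^a$, with independent Gaussian summands and $\operatorname{Var}T^0=J\tau_0^2$. The moments of a posterior average are replica expectations. Truncating $G_\infty$ and using the $L^{1+c'}$ bound, we see that $\langle G_n\rangle$ converges in law to $\mathbb E[G_\infty(T^1)|T^0]$. The same bound makes $\langle G_n\rangle\ln\langle G_n\rangle$ uniformly integrable.

Tilting by $G_\infty(T^1)$ gives $T^0$ the mean $J\tau_0b$ and the variance $J\tau_0^2(1+J\theta)$. The formula for the divergence between two Gaussian laws yields
$$\mathbb E\big[\langle G_n\rangle\ln\langle G_n\rangle\big]=\tfrac12\big[J(\theta+b^2)-\ln(1+J\theta)\big]+o(1).\tag{B.2}$$

**The first term of (B.1).** Repeat Step 5 with the weight $G_n(x^1)$. Hölder's inequality preserves all error bounds. By (A.4), both gains have the linear term $\alpha\nu(G_n(d^{12}-\frac12d^{23}))$, so it cancels again. The analogue of (A.13) is $g(\alpha)$, plus a fixed linear combination of terms $n^{-1}\nu(G_nT_\pi T_{\pi'})$, plus $O_\prec(n^{-3/2})$.

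Gaussian regression on $T^1$ gives
$$\nu(G_nT_\pi T_{\pi'})=\nu(T_\pi T_{\pi'})+\frac{\theta+b^2}{\tau_0^2}\,\nu(T_\pi T^1)\,\nu(T_{\pi'}T^1)+o(1).$$
So the sum over $r$ changes by $c_*(\theta+b^2)+o(1)$, where $c_*$ does not depend on $G_n$.

The kurtosis term is unchanged. Indeed, averaging $G_n$ over one coordinate alters it by $o(1)$ in $L^{1+c'/2}$, after which it factors out at the end of the column path.

At $r=0$, the conditional mean of $\imath$ given the pattern is $nI_0(\eta)+n(m_s-p)\partial_pI_0(\eta)$. The envelope theorem gives $\partial_pI_0(\eta)=\partial_p\mathcal I_1$. Combining these facts with (B.2), we find that (B.1) equals
$$n\mathcal I_1+n(\mathbb Em_s-p)\,\partial_p\mathcal I_1+\mathcal C+\big(c_*-\tfrac12J\big)(\theta+b^2)+\tfrac12\ln(1+J\theta)+o(1),\tag{B.3}$$
where $\mathbb Em_s$ is taken under the tilted source.

For the memoryless source of weight $p+n^{-1/2}$, Theorem 1 and Taylor's formula give
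$$n\mathcal I_1+\sqrt n\,\partial_p\mathcal I_1+\tfrac12\partial_p^2\mathcal I_1+\mathcal C+o(1).$$
Comparison with (B.3) shows that $c_*-\frac12J=\frac12\partial_p^2\mathcal I_1+o(1)$. Setting $b=0$ in (B.3) proves (7). ∎

## Appendix C: Proof of Theorem 3

Let $F_r(x)=\Theta\big((x-nI_0(\eta)-rg(\alpha))/\sqrt n\big)$. Its $j$th derivative is $O(n^{-j/2})$. As in Step 5, let $\nu$ refer to the system $(r,\eta_{r+1})$, now with the given entry law, and enlarge it in two ways.

*Adding a row.* By (A.4) and (A.5),
$$\frac d{ds}\nu_s(F_{r+1}(\imath))=\nu_s\big(F_{r+1}'(\imath)\,(d^{12}z^1z^2-\tfrac12d^{23}z^2z^3)\big)+O_\prec(n^{-3/2}).$$
The integrand on the right and its derivatives in $(z,\imath)$ are $O_\prec(n^{-1})$. By (A.5) again, evaluating its expectation at $s=0$ costs $O_\prec(n^{-3/2})$.

At $s=0$, the row contributes an independent term to $\imath$. After subtraction of $g(\alpha)$, this term has mean $\alpha M/2$ and variance $\alpha M$. By Taylor's formula, the expectation of $F_{r+1}(\imath)$ in the system $(r+1,\eta_{r+1})$ is therefore
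$$\nu\Big(F_r+\frac{\alpha M}2(F_r'+F_r'')+\frac{\alpha^2M^2}8F_r''+\alpha F_r'\,\big(d^{12}-\tfrac12d^{23}\big)\Big)+O_\prec(n^{-3/2}).\tag{C.1}$$

*Raising $h$ by $s\alpha/n$.* By (A.2),
$$\frac d{ds}\nu_s(F_r)=\alpha\,\nu_s\Big((F_r'+F_r'')\big(\tfrac12M+d^{12}-\tfrac12d^{23}\big)\Big).$$
The operator $\mathcal D[\Gamma^a\Gamma^b]$ is a polynomial in $\partial_\imath$ with no constant term. Each further derivative in $s$ thus brings a factor $d$ or another derivative of $F_r$. It follows that the second derivative equals $(\alpha M/2)^2\nu(F_r'')+O_\prec(n^{-3/2})$. So the expectation of $F_r(\imath)$ in the system $(r,\eta_r)$ also equals (C.1).

Summing over $r<k$, the expectation in Theorem 3 differs by $O_\prec(n^{-1/2})$ from that of $F_0(\imath)$ in the system $(0,\eta)$. In that system, $\imath$ is a sum of $n$ i.i.d. tame variables with mean $I_0(\eta)$ and variance $\mathcal V$. Lindeberg's replacement of these variables by Gaussian ones costs $O(n^{-1/2})$ and completes the proof. ∎

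## References

[1] W. Huleihel, N. Merhav, and S. Shamai, "On compressive sensing in coding problems: A rigorous approach," arXiv:1403.5874, 2014.

[2] T. Tanaka, "A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[3] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] A. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524, 2016.

[6] J. Barbier, M. Dia, N. Macris, and F. Krzakala, "The mutual information in random linear estimation," arXiv:1607.02335, 2016.

[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, vol. 116, 2019.

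[8] J. Barbier, N. Macris, A. Maillard, and F. Krzakala, "The mutual information in random linear estimation beyond i.i.d. matrices," arXiv:1802.08963, 2018.

[9] Y. Li, Z. Fan, S. Sen, and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," arXiv:2212.10624, 2022.

[10] Z. D. Bai and J. W. Silverstein, "CLT for linear spectral statistics of large-dimensional sample covariance matrices," *Ann. Probab.*, vol. 32, 2004.

[11] J. Hoydis, R. Couillet, and P. Piantanida, "The second-order coding rate of the MIMO quasi-static Rayleigh fading channel," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[12] J. Liu and Z. Yu, "TAP accuracy below the fluctuation scale and universal posterior geometry in spherical linear models," arXiv:2609.20577, 2026.

[13] A. El Alaoui, F. Krzakala, and M. I. Jordan, "Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model," arXiv:1710.02903, 2017.

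[14] M. Talagrand, *Mean Field Models for Spin Glasses*, vol. I. Springer, 2011.

[15] F. Guerra and F. L. Toninelli, "Central limit theorem for fluctuations in the high temperature region of the Sherrington–Kirkpatrick spin glass model," *J. Math. Phys.*, vol. 43, 2002.

[16] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, vol. 174, 2019.

[17] S. B. Korada and A. Montanari, "Applications of the Lindeberg principle in communications and statistical learning," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[18] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[19] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
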